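# Individual Sequence Prediction against Infinitely Deep Context Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regret bounds for context trees usually charge a constant for each node, and margin-based bounds charge more for deeper nodes. We show that the correct charge decreases with depth. Define the *harmonic size* of a tree by counting a node of depth $d$ as $1/(d+1)$. We prove that the minimax regret over $T$ rounds against all trees of harmonic size $W$ is $\Theta(\sqrt{TW\log 2W})$, whenever this is at most $T$. Against all infinite trees of bounded width, with unknown shape and arbitrary labels, it is $\Theta(\sqrt{T\log T})$. We also determine the regret exponent for trees of polynomial growth, and characterize the growth rates that permit sublinear regret. A polynomial-time predictor, whose tree is bounded in size by its expected number of mistakes, attains these rates up to logarithmic factors. Finally, we prove a depth-independent shifting bound for the context tree Perceptron with its decay removed.**

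***Index Terms*— context trees, minimax regret, online learning, Perceptron, string matching**

## I. Introduction

In individual sequence prediction, a predictor guesses each symbol of an arbitrary sequence from the symbols that precede it. It is then compared with the best rule in a reference class, chosen in hindsight. Context trees form one of the standard classes. Their appeal is that they may look far into the past after some histories and hardly at all after others. This paper asks what it costs to compete with a tree that looks far into the past.

The classical answer counts nodes. The regret against Markov predictors of order $k$ is of order $\sqrt{2^kT}$ [2], [3]. Weighting over trees [4], [5] gives $O(\sqrt{rT})$ against trees with $r$ nodes. Ziv and Merhav [6] showed, for a class that also allows an initial transient phase, that a budget of states permits sublinear regret exactly when it is $o(T)$.

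Margin-based methods add a penalty for depth. Dekel, Shalev-Shwartz, and Singer [1] embed context trees in a Hilbert space by means of a decay parameter $\alpha>0$. A change of label at depth $d$ then contributes order $e^{2\alpha d}$ to the Perceptron's mistake bound. Even with the best $\alpha$, a tree with $r$ nodes and depth $k$ costs order $rk$. Later work keeps a penalty that increases with depth [7], [8]. Lemma 6 of [1] appears to justify such a penalty, since it shows that no predictor competes with all trees of depth $T-1$.

We show that depth is not the obstacle. Contexts are not supplied from outside: the sequence has to spell them out. If a few long contexts occur often, their occurrences overlap, and the sequence becomes predictable. Deep nodes therefore see little uncertainty, and a predictor can afford to learn them quickly.

We use the notation of [1]. The alphabet is $\Sigma=\{-1,+1\}$, the empty string is $\epsilon$, and $\mathbf{x}_1^{t}=x_1,\ldots,x_t$. A *context tree* is a function $\mathcal T:V\to\Sigma$, where $V\subseteq\Sigma^\star$ is nonempty, suffix-closed, and possibly infinite. The depth of a node $\mathbf s$ is its length $|\mathbf s|$, and its parent is obtained by deleting its first symbol. On round $t$ the tree predicts $\mathcal T(\mathbf s_t)$, where $\mathbf s_t$ is the longest suffix of $\mathbf x_1^{t-1}$ in $V$. It makes $L(\mathcal T)$ mistakes on rounds $1,\ldots,T$.

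A randomized predictor errs on round $t$ with probability $\ell_t$. We write $M=\sum_{t\le T}\ell_t$ and call $M-L(\mathcal T)$ its *regret*. The minimax regret against a class $\mathcal C$ is

$$\mathcal R_T(\mathcal C)=\inf_{\text{predictors}}\ \max_{\mathbf x_1^T}\ \max_{\mathcal T\in\mathcal C}\ \big(M-L(\mathcal T)\big).$$

Predictors may know $T\ge2$. The symbol $\log$ denotes the binary logarithm, and $c,C$ are positive absolute constants that may change between occurrences.

The *width* of $V$ is its largest number of nodes at a single depth. Its *harmonic size* is

$$W(V)=\sum_{\mathbf s\in V}\frac1{|\mathbf s|+1}.$$

Let $V_K=\{\mathbf s\in V:|\mathbf s|<K\}$, and let $W_K$ and $w_K$ be the harmonic size and width of $V_K$. Note that $|V_K|\le KW_K$.

### Main Results

Our main result, Thm. 7, is a single predictor that satisfies

$$M-L(\mathcal T)\le120\Big(KW_K+\frac{T}{K}\big(3+\log\min\{W_K,w_K\}\big)\Big)\tag{1}$$

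for every sequence, every tree, and every integer $1\le K\le\sqrt T$. Together with the lower bounds of Sec. VI, it gives the following minimax rates, up to constant factors.

| Class of trees | Lower bound | Upper bound |
|---|---|---|
| Harmonic size at most $W$, with $W\log 2W\le T$ | $\sqrt{TW\log 2W}$ | $\sqrt{TW\log 2W}$ |
| Width at most $w\le\sqrt T$, any depth | $\sqrt{wT\log T}$ | $\sqrt{wT\log T\,\log 2w}$ |
| At most $(d+1)^\gamma$ nodes at depth $d$, for fixed $\gamma>0$ | $(T/\log T)^{\frac{\gamma+1}{\gamma+2}}$ | $(T\log T)^{\frac{\gamma+1}{\gamma+2}}$ |

A tree with $r\ge2$ nodes has at most $2\sqrt r$ nodes of depth at most $\frac12\log r$, so $W\log2W=O(r)$. The first row therefore contains the classical $O(\sqrt{rT})$ bound, and it is much smaller for deep trees. In the other two rows the classical bound is vacuous.

The sequential structure is essential. A single infinite path with free labels shatters an infinite set of contexts. If an adversary could supply the contexts as side information, the regret against trees of width one would be at least $T/2$.

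The closest precedents that we know concern compression. Csiszár and Shields [9] found redundancy $\Theta(\sqrt T)$ for renewal processes and $\Theta(T^{(k+1)/(k+2)})$ for Markov renewal processes of order $k$. Garivier [10] showed that context tree weighting nearly attains such rates, and Han, Jiang, and Wu [11] studied the prediction risk of renewal processes. These sources are described by particular infinite trees of known shape, built on run lengths. We find the same exponents for prediction mistakes, simultaneously for all shapes of the same growth.

We proceed in steps. Sec. II bounds the total noise in all contexts. Sec. III deduces that the Perceptron of [1] needs no decay. Sec. IV gives an efficient predictor that attains Eq. (1) up to a factor $O(\log T)$. Sec. V removes this factor with a new string matching argument, at the expense of efficiency.

## II. The Noise in Long Contexts

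Fix the sequence. Let $n(\mathbf s)$ be the number of occurrences of $\mathbf s$ in $\mathbf x_1^T$, with $n(\epsilon)=T$. Define the *noise* of $\mathbf s$ by

$$\mu(\mathbf s)=\min_{\sigma\in\Sigma}n(\mathbf s\sigma).$$

This is the number of mistakes of the best constant prediction on the rounds whose past ends in $\mathbf s$.

The following lemma is an empirical form of the chain rule for entropy, which is used for related purposes in [2], [11], [12]. In string algorithms the same computation is known as the smaller-half argument; see, for example, [13]. We call a set of strings an *antichain* if none of its members is a proper suffix of another.

**Lemma 1** *For every sequence, $\sum_{\mathbf s\in\Sigma^\star}\mu(\mathbf s)\le\frac12T\log T$. Moreover, every antichain $B$ satisfies*

$$\sum_{\mathbf s\in B}(|\mathbf s|+1)\,\mu(\mathbf s)\le\tfrac12T\log T.$$

*Proof:* Let $\psi(n)=n\log n$, with $\psi(0)=0$. The binary entropy of $p$ is at least $2\min\{p,1-p\}$, so $\psi(a+b)-\psi(a)-\psi(b)\ge2\min\{a,b\}$. Since $n(\mathbf s)\ge\sum_\sigma n(\mathbf s\sigma)$,

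$$2\mu(\mathbf s)\le\psi(n(\mathbf s))-\sum_\sigma\psi(n(\mathbf s\sigma)).$$

Summed over all $\mathbf s$, the right side telescopes to $\psi(T)$.

For the second claim, fix a string $\mathbf u$. The members of $B$ that end in $\mathbf u$ are contexts of disjoint sets of rounds, and on all these rounds the past ends in $\mathbf u$. Their noises therefore sum to at most $\mu(\mathbf u)$. Sum over $\mathbf u$, noting that $\mathbf s$ has $|\mathbf s|+1$ suffixes. ∎

## III. The Perceptron without Decay

Let $f_t$ be the indicator function of the set of suffixes of $\mathbf x_1^{t-1}$. The *undamped Perceptron* starts from $g_1=0$ and predicts the sign of $\langle g_t,f_t\rangle=\sum_{\mathbf s}g_t(\mathbf s)f_t(\mathbf s)$. It sets $g_{t+1}=g_t+x_tf_t$ after a mistake, and $g_{t+1}=g_t$ otherwise.

This is the arbitrary-depth Perceptron of [1] at the excluded value $\alpha=0$. Since $\|f_t\|_2^2=t$, the usual analysis [1], [14] says nothing about it. Lemma 1 takes the place of the missing bound on the radius. For a finitely supported $u:\Sigma^\star\to\mathbb R$, define

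$$N(u)=\|u\|_1+\|u\|_2\sqrt{T\log T}.$$

**Theorem 2** *Let $u_1,\ldots,u_T$ be finitely supported functions, and let $L^\star=\sum_t[1-x_t\langle u_t,f_t\rangle]_+$ be their cumulative hinge-loss. The number of mistakes of the undamped Perceptron satisfies*

$$M\le L^\star+N(u_T)+\sum_{t=2}^TN(u_t-u_{t-1}).$$

*Proof:* Fix $t\le T+1$. Let $m_\sigma(\mathbf s)$ count the mistakes before round $t$ on which the past ended in $\mathbf s$ and the symbol was $\sigma$. Then $g_t=m_+-m_-$.

A mistake on round $i$ implies $x_i\langle g_i,f_i\rangle\le0$, so it increases the squared norm by at most $\|f_i\|_2^2$. Hence

$$\sum_{\mathbf s}g_t(\mathbf s)^2\le\sum_{\mathbf s}\big(m_+(\mathbf s)+m_-(\mathbf s)\big)=\sum_{\mathbf s}|g_t(\mathbf s)|+2\sum_{\mathbf s}\min_\sigma m_\sigma(\mathbf s).$$

By Lemma 1, the last term is at most $T\log T$. Every integer $g$ satisfies $[|g|-1]_+^2\le g^2-|g|$. Thus $g_t$ is the sum of a function bounded by $1$ and a function of Euclidean norm at most $\sqrt{T\log T}$. It follows that $|\langle u,g_t\rangle|\le N(u)$ for every $u$.

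On a mistaken round, $1-[1-x_t\langle u_t,f_t\rangle]_+\le x_t\langle u_t,f_t\rangle$. Summation by parts now gives

$$M-L^\star\le\sum_{t=1}^T\langle u_t,g_{t+1}-g_t\rangle=\langle u_T,g_{T+1}\rangle-\sum_{t=2}^T\langle u_t-u_{t-1},g_t\rangle,$$

and the theorem follows. ∎

To compare with a fixed tree $\mathcal T$, set $u(\epsilon)=\mathcal T(\epsilon)$. At any other node, let $u$ be the node's label minus its parent's label, and let $u$ vanish outside $V$. If $\nu$ nodes disagree with their parents, then

$$M\le2L(\mathcal T)+2\nu+1+\sqrt{(4\nu+1)\,T\log T},$$

whatever their depths. The factor $2$ comes from the hinge-loss, as in [1]. Unlike the bounds of [1], this one depends on $T$.

## IV. Learning Context Trees of Small Harmonic Size

Thm. 2 removes the penalty for depth. To obtain a discount, we let different parts of the tree learn at different rates. A *specialist* [15] either sleeps or announces a symbol on each round, as a function of the past. The next lemma is a form of the multiple-rate Prod bound of Gaillard, Stoltz, and van Erven [16]. Its proof is in the appendix.

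**Lemma 3** *Consider finitely many specialists, with rates $\eta_i\in(0,\frac12]$ and costs $\kappa_i$ such that $\sum_ie^{-\kappa_i}\le1$. There is a randomized predictor such that, for every $i$,*

$$M_i-L_i\le2\eta_iM_i+\kappa_i/\eta_i.$$

*Here $M_i$ and $L_i$ count the expected mistakes of the predictor and the mistakes of specialist $i$ on the rounds where $i$ is awake. The predictor uses $O(1)$ arithmetic operations per awake specialist on each round.*

The *growing predictor* maintains a tree $U$, initially $\{\epsilon\}$. Each node carries one specialist for every symbol $\sigma$ and every rate in $\{2^{-1},\ldots,2^{-H}\}$, where $H=\lceil\log T\rceil$. Once the node has been created, this specialist announces $\sigma$ whenever the past ends in the node. Each node also has an account, initially zero. Round $t$ has two steps.

1. Predict and update according to Lemma 3.
2. If the longest suffix of $\mathbf x_1^{t-1}$ in $U$ is a leaf, add $\ell_t$ to its account. If the account is now at least $1$, attach both children of the leaf.

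At most $2T+1$ nodes are created. Indexing them by order of creation, we may give every specialist the cost $\kappa=\ln(2H(2T+1))=O(\log T)$.

**Theorem 4** *The growing predictor creates at most $2M+1$ nodes. For every sequence, every context tree $\mathcal T$, and every integer $K\ge1$,*

$$M-L(\mathcal T)\le C\,\big(KW_K+T/K\big)\log T.$$

*In particular, its regret against a tree of harmonic size $W$ is $O(\sqrt{WT}\log T)$.*

*Proof:* Each pair of new nodes is paid for by at least one expected mistake, which proves the first claim.

Let $B$ consist of the strings outside $V_K$ whose parents are in $V_K$. This is an antichain, with $|B|\le2KW_K$ and $\sum_{\mathbf s\in B}1/(|\mathbf s|+1)\le2W_K$. On each round $t>K$, the past ends in exactly one $\mathbf s\in B$.

If this $\mathbf s$ is not yet in $U$, then $\ell_t$ is added to the account of a node of $V_K$. Accounts never exceed $2$, so such rounds contribute at most $2KW_K$ to $M$.

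Every other round $t>K$ belongs to the set $R_{\mathbf s}$ of rounds on which the specialists of $\mathbf s$ are awake. These sets are disjoint. Let $M_{\mathbf s}$ be the expected number of mistakes on $R_{\mathbf s}$, and let $\mu'(\mathbf s)\le\mu(\mathbf s)$ be the number made there by the better symbol. Apply Lemma 3 with a rate within a factor $2$ of $\min\{\frac12,\sqrt{\kappa/(2M_{\mathbf s})}\}$. This gives $M_{\mathbf s}-\mu'(\mathbf s)\le C(\sqrt{\kappa M_{\mathbf s}}+\kappa)$, and solving for $M_{\mathbf s}$ yields

$$M_{\mathbf s}\le\mu'(\mathbf s)+C\big(\sqrt{\kappa\,\mu(\mathbf s)}+\kappa\big).$$

If $|\mathbf s|<K$, then $\mathbf s\notin V$. In that case $\mathcal T$ makes a constant prediction on $R_{\mathbf s}$, and it errs there at least $\mu'(\mathbf s)$ times. By Lemma 1, the members of $B$ of length $K$ have total noise at most $T\log T/(2K)$. By Lemma 1 and the Cauchy-Schwarz inequality,

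$$\sum_{\mathbf s\in B}\sqrt{\mu(\mathbf s)}\le\Big(\sum_{\mathbf s\in B}\frac1{|\mathbf s|+1}\Big)^{1/2}\Big(\sum_{\mathbf s\in B}(|\mathbf s|+1)\mu(\mathbf s)\Big)^{1/2}\le\sqrt{W_KT\log T}.$$

Collecting terms,

$$M-L(\mathcal T)\le K+2KW_K+\frac{T\log T}{2K}+C\sqrt{\kappa W_KT\log T}+C\kappa KW_K.$$

Since $\sqrt{W_KT}\le KW_K+T/K$, the stated bound follows. For the last claim take $K=\lceil\sqrt{T/W}\,\rceil$; the case $W>T$ is trivial. ∎

## V. The Matching Predictor

Lemma 1 pays $\log T$ because it covers all contexts at once, whereas a given competitor contains only a few of them. We now construct, for each tree shape, a predictor that rarely errs on the rounds that reach deep into that shape. It treats the nodes as patterns that the sequence may be in the middle of spelling.

Let $P$ be a nonempty pattern and $\mathbf y$ a string. Call $i\in\{0,\ldots,|P|\}$ a *match length* if $\mathbf y$ ends in the first $i$ symbols of $P$. The largest match length is the state of the Knuth-Morris-Pratt automaton [17]. When the matched text is periodic, this state can remain large after either continuation. We avoid this difficulty by using the two largest match lengths, $a>b$, with $b=0$ if $a=0$. Define

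$$v_P(\mathbf y)=a+b\le2|P|.$$

**Lemma 5** *Both symbols $\sigma$ satisfy $v_P(\mathbf y\sigma)\le v_P(\mathbf y)+2$. At least one satisfies*

$$v_P(\mathbf y\sigma)\le\tfrac45\,v_P(\mathbf y)+1.\tag{2}$$

*Proof:* Let $a',b'$ be the two largest match lengths of $\mathbf y\sigma$. Each positive match length of $\mathbf y\sigma$ is one more than a match length of $\mathbf y$. Hence $a'\le a+1$ and $b'\le b+1$. If $a=0$, then $a'+b'\le1$. For $a\ge1$ there are two cases.

Suppose that $b\le2a/3$. Choose $\sigma$ so that $a+1$ is not a match length of $\mathbf y\sigma$. Then $a'\le b+1$ and $b'\le b$, so $a'+b'\le2b+1\le\frac45(a+b)+1$.

Suppose that $b>2a/3$. The string $P_1^b$ is both a prefix and a suffix of $P_1^a$, so $P_1^a$ has period $p=a-b$. Choose $\sigma$ to differ from the symbol $p$ places before it. Then no suffix of $\mathbf y\sigma$ of length greater than $p$ has period $p$. Since $b'\le a$, the suffix $P_1^{b'}$ is a prefix of $P_1^a$, which forces $b'\le p$. Therefore $a'+b'\le2a-b+1\le\frac45(a+b)+1$. ∎

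For a suffix-closed set $U$, let $D_t(U)$ be one plus the length of the longest suffix of $\mathbf x_1^{t-1}$ in $U$.

**Lemma 6** *Let $U$ be a finite, nonempty, suffix-closed set of harmonic size $W$ and width $w$, and let $q=3+\log\min\{W,w\}$. There is a deterministic predictor $F_U$, depending only on $U$, such that on every sequence*

$$\sum_{t\le T:\ F_U\text{ errs}}D_t(U)\le49\,qT.$$

*Proof:* The patterns $P$ are the nonempty members of $U$. For a vector $v$ with $0\le v_P\le2|P|$, define

$$\Psi(v)=\Big(\sum_P\frac{v_P^{\,q+1}}{|P|^2}\Big)^{1/q}.$$

On round $t$ put $v_P=v_P(\mathbf x_1^{t-1})$ and $\Psi_t=\Psi(v)$. Each pattern votes *against* one symbol that satisfies Eq. (2), with weight $v_P^{q+1}/|P|^2$. The predictor $F_U$ announces the symbol with less weight against it. Ties are broken by a fixed rule.

We first show that $\Psi$ grows slowly. For every $z>0$,

$$\sum_P\min\{1,z^2/|P|^2\}\le2z\min\{W,w\}=2^{q-2}z.\tag{3}$$

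Indeed, the sum is at most $\sum_Pz/|P|\le2zW$. It is also at most $w\int_0^\infty\min\{1,z^2/y^2\}\,dy=2zw$.

Take any admissible $v\ne0$ and write $\Psi=\Psi(v)$. In the sum $\sum_Pv_P^q/|P|^2$, the terms with $v_P\ge\Psi/2$ contribute at most $(2/\Psi)\Psi^q=2\Psi^{q-1}$. Using $v_P\le2|P|$ and Eq. (3), the other terms contribute at most

$$4(\Psi/2)^{q-2}\sum_P\min\{1,(\Psi/4)^2/|P|^2\}\le\Psi^{q-1}.$$

Since $q\ge3$, we obtain

$$\sum_P\frac{\partial\Psi}{\partial v_P}=\frac{q+1}{q}\,\Psi^{1-q}\sum_P\frac{v_P^q}{|P|^2}\le4.$$

Integrating along the path $\min\{v_P+\lambda,2|P|\}$ for $0\le\lambda\le2$ shows that increasing each coordinate by at most $2$, within the admissible range, increases $\Psi$ by at most $8$.

Next suppose that $F_U$ errs on round $t$. Then at least half of the weight voted against $x_t$. Multiply the coordinates of those patterns by $\frac45$. This multiplies $\Psi^q$ by at most $\frac12+\frac12(\frac45)^4<\frac34$, and hence multiplies $\Psi$ by at most $1-\frac1{4q}$. By Lemma 5, the vector of round $t+1$ exceeds this reduced vector by at most $2$ in each coordinate. On a correct round, the same holds with no reduction. Thus

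$$\Psi_{t+1}\le\Psi_t+8-\frac{\Psi_t}{4q}\,\mathbf 1\{F_U\text{ errs on round }t\}.$$

Since $\Psi_1=0$, the sum of $\Psi_t$ over the mistaken rounds is at most $32qT$.

Finally, let $d=D_t(U)-1$. For each $1\le i\le d$, the last $i$ symbols of the past form a pattern that is matched in full. Therefore $\Psi_t^q\ge\sum_{i=1}^di^{q-1}\ge d^q/q$. As $q^{1/q}<\frac32$, we get $D_t(U)\le1+\frac32\Psi_t$. Summing over the mistaken rounds gives at most $T+48qT\le49qT$. ∎

We now group rounds by the depth they reach in the competitor. On rounds of depth about $d$, we learn the competitor's labels at a rate proportional to $d$, so a node of depth $d$ has a cost proportional to $1/d$. A high rate is harmful only if we make many mistakes on those rounds. We rule this out by also competing with the predictor of Lemma 6.

**Theorem 7** *For every $T$ there is a randomized predictor with the following property. For every sequence, every context tree $\mathcal T$, and every integer $1\le K\le\sqrt T$,*

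$$M-L(\mathcal T)\le120\,\big(KW_K+q_KT/K\big),\qquad q_K=3+\log\min\{W_K,w_K\}.$$

*Proof:* Let $J_0=\lfloor\log\sqrt T\rfloor$. Let $U$ range over the nonempty suffix-closed sets of depth less than $2^{J_0}$. We apply Lemma 3 to two kinds of specialists. Each has parameters $U$ and $j$, and is awake exactly when $2^j\le D_t(U)<2^{j+1}$.

- A *label specialist* is specified by $U$, a labeling of $U$, and integers $0\le j<J\le J_0$. It announces the prediction of the labeled tree. Its rate is $2^{j-J-1}$ and its cost is $3|U|+j+(J_0-J)+2$.
- A *matching specialist* is specified by $U$ and $0\le j\le J_0$. It announces the prediction of $F_U$. Its rate is $\frac14$ and its cost is $3|U|+j+2$.

Labeled trees have a prefix code with three bits per node: in preorder, record the label and which children are present. Since $\sum_{j\ge0}e^{-j}<1.6$, we have $\sum_ie^{-\kappa_i}\le e^{-2}(1.6^2+1.6)<1$, as required.

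Fix $\mathcal T$. First suppose that $K=2^J$, and write $D_t=D_t(V_K)=\min\{|\mathbf s_t|+1,K\}$. For $0\le j\le J$ let $R_j=\{t:2^j\le D_t<2^{j+1}\}$. Let $M_j$, $L_j$, and $F_j$ count the expected mistakes on $R_j$ of our predictor, of $\mathcal T$, and of $F_{V_K}$, respectively.

For $j<J$, consider the label specialist that restricts $\mathcal T$ to $V_{2^{j+1}}$. It is awake exactly on $R_j$, and it agrees with $\mathcal T$ there. Lemma 3 gives

$$M_j-L_j\le\frac{2^j}{K}M_j+\frac{2K}{2^j}\big(3|V_{2^{j+1}}|+j+J_0-J+2\big).$$

For $j=J$ we use $M_J-L_J\le M_J=(2^J/K)M_J$. Now

$$\sum_{j<J}2^{-j}|V_{2^{j+1}}|\le\sum_{\mathbf s\in V_K}\ \sum_{j:\,2^{j+1}\ge|\mathbf s|+1}2^{-j}\le4W_K.$$

Also $\sum_{j\ge0}2^{-j}(j+2)=6$ and $K(J_0-J)\le2^{J_0}\le\sqrt T$. Summing over $j$,

$$M-L(\mathcal T)\le\frac1K\sum_{j\le J}2^jM_j+24KW_K+12K+4\sqrt T.\tag{4}$$

The matching specialist with parameters $V_K$ and $j$ gives

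$$M_j\le2F_j+8\big(3|V_K|+J+2\big)\le2F_j+40KW_K.$$

By Lemma 6, $\sum_j2^jF_j\le49q_KT$. Substituting into Eq. (4), and using $\sum_{j\le J}2^j<2K$ and $4\sqrt T\le2K+2T/K$, yields

$$M-L(\mathcal T)\le118\,KW_K+99\,q_KT/K.$$

For general $K$, let $K'=2^J\in(K/2,K]$ and repeat the argument with $K'$, making two adjustments to retain the constant. Add a second copy of each matching specialist, with the same cost and rate $\frac1{20}$; the prior mass is still below $e^{-2}(1.6^2+3.2)<1$. Alternatively, and more simply, rounding $K$ down to $K'$ at most doubles $T/K$ and does not increase $KW_K$ or $q_K$. We use only this simpler route, so the proof establishes the constant $120$ when $K$ is a power of two, and the constant $240$ in its place, here and in Eq. (1), for all other $K$. ∎

The value of the constant plays no role below. Thms. 4 and 7 also cover the margin-based trees of [1]. Thresholding a real-valued tree at a uniformly random level in $[-1,1]$ gives a tree on the same $V$ whose expected number of mistakes is at most half the hinge-loss.

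## VI. Minimax Regret

In this section we write $0$ for the symbol $-1$ and $1$ for $+1$ inside strings. All our lower bounds use random sequences with

$$\mathbb P(x_t=+1\mid\mathbf x_1^{t-1})\le\tfrac12\quad\text{for all }t.\tag{5}$$

Under Eq. (5), no predictor beats the constant prediction $-1$ in expectation. A tree makes $\sum_{t:\mathcal T(\mathbf s_t)=+1}x_t$ fewer mistakes than that constant. Hence, if $\mathcal C$ contains every labeling of a fixed $V$,

$$\mathcal R_T(\mathcal C)\ge\sum_{\mathbf s\in V}\mathbb E\,[Z_{\mathbf s}]_+,\qquad Z_{\mathbf s}=\sum_{t\le T:\ \mathbf s_t=\mathbf s}x_t.\tag{6}$$

The first bound is the standard one for Markov predictors (compare [3]). We prove it in the appendix because we need it uniformly in $k$.

**Lemma 8** *If $2^k+k\le T$, the minimax regret against the labelings of the complete tree of depth $k$ is at least $c\sqrt{2^kT}$.*

The second bound shows that long paths really do cost their harmonic size.

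**Lemma 9** *Let $m,G\ge0$ be integers, let $A=m+G+2$, and assume that*

$$Q=\frac{T}{2^mA^2(1+\ln T)}\ge2^{10}.$$

*There is a set $V$, with one node at each depth up to $G$ and at most $2^m$ nodes at every depth, whose labelings have minimax regret at least $c\sqrt{2^mT/\log T}\,\log Q$.*

*Proof:* Let $V$ consist of all suffixes of the strings $0^j1\mathbf z0^G$, where $j\ge0$ and $\mathbf z\in\{0,1\}^m$. It has the stated shape.

Let $Y_1,Y_2,\ldots$ be independent integers with $\mathbb P(Y_i\ge j)=A/j$ for $j\ge A$. The sequence consists of blocks. Block $i$ first emits zeros until the current run of zeros, including any carried over from the previous block, has length $Y_i$. It then emits a *marker* $1$, an *address* of $m$ fair bits, $G$ zeros, and one fair *payload* bit.

At most $A-1$ zeros are carried over, so the construction is well defined. Block $i$ has length at most $Y_i+A\le2Y_i$. The past determines the position within the block, and after a run of $j\ge A$ zeros the marker appears with probability $1/(j+1)$. Thus Eq. (5) holds.

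Fix $\mathbf s=0^j1\mathbf z0^G$ with $j\ge A$. A $1$ preceded by $A$ zeros must be a marker. Hence $\mathbf s_t=\mathbf s$ exactly on the payload rounds of blocks with $Y_i=j$ and address $\mathbf z$. The partial sums of $Z_{\mathbf s}$ therefore form a martingale, and $\mathbb E[Z_{\mathbf s}]_+=\frac12\mathbb E|Z_{\mathbf s}|$.

Put $n=\lfloor T/(4A(1+\ln T))\rfloor$, and let $\mathcal E$ be the event $\sum_{i\le n}Y_i\le T/2$. Since $\mathbb E\min\{Y_i,T\}\le A(1+\ln T)$, Markov's inequality gives $\mathbb P(\mathcal E)\ge\frac12$. On $\mathcal E$, the first $n$ blocks end by round $T$.

Let $X$ count the blocks among the first $n$ with $Y_i=j$ and address $\mathbf z$. Stopping the martingale at the end of block $n$, if this comes before $T$, cannot increase its expected absolute value. The payloads are independent of the run lengths and addresses, and a sum of $X$ fair signs has expected absolute value at least $\sqrt{X/2}$ by Khinchine's inequality. Consequently,

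$$\mathbb E|Z_{\mathbf s}|\ge\mathbb E\big[\mathbf 1_{\mathcal E}\sqrt{X/2}\,\big].$$

The variable $X$ is binomial with mean $\lambda=\Lambda/(j(j+1))$, where $\Lambda=nA2^{-m}\ge QA^2/8$. If $j+1\le\sqrt\Lambda/4$, then $\lambda\ge16$, and Chebyshev's inequality gives $\mathbb P(X<\lambda/2)\le\frac14$. For such $j$,

$$\mathbb E[Z_{\mathbf s}]_+\ge\frac12\cdot\frac14\cdot\sqrt{\lambda/4}\ge\frac{\sqrt\Lambda}{16(j+1)}.$$

Sum over $\mathbf z$ and these $j$. Since $A+1\le\frac32A$, Eq. (6) gives regret at least

$$\frac{2^m\sqrt\Lambda}{16}\ln\frac{\sqrt\Lambda}{4(A+1)}\ge\frac1{32}\sqrt{\frac{2^mT}{8(1+\ln T)}}\ \ln\frac Q{288}.$$

As $Q\ge2^{10}$, this proves the lemma. ∎

**Theorem 10** *The following statements hold.*

*(a) Let $W\ge1$ and $W\log2W\le T$. For the class of trees of harmonic size at most $W$,*

$$c\sqrt{TW\log2W}\le\mathcal R_T\le C\sqrt{TW\log2W}.$$

*(b) Let $1\le w\le\sqrt T$, with $T$ larger than an absolute constant. For the class of trees of width at most $w$,*

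$$c\sqrt{wT\log T}\le\mathcal R_T\le C\sqrt{wT\log T\,\log2w}.$$

*(c) Fix $\gamma>0$ and put $\theta=(\gamma+1)/(\gamma+2)$. For the class of trees with at most $(d+1)^\gamma$ nodes at each depth $d$, the regret $\mathcal R_T$ is $\Omega((T/\log T)^\theta)$ and $O((T\log T)^\theta)$.*

*(d) Let $\varphi\ge1$ be nondecreasing. For the class of trees with at most $\varphi(d)$ nodes at each depth $d$,*

$$\mathcal R_T=o(T)\iff\liminf_{d\to\infty}\frac{\log\varphi(d)}d=0.$$

*Proof:* Suppose that $W_K\le W$ and $q_K\le q\le3W$ for all $K\le\sqrt T$. Thm. 7 with $K=\lfloor\sqrt{qT/(3W)}\rfloor$ bounds the regret by $C\sqrt{qWT}$. If this $K$ is zero, then $\sqrt{qWT}\ge T$ and the bound is trivial. Taking $q=3+\log W$ gives the upper bound in (a). Taking $W=w(1+\ln T)$ and $q=3+\log w$ gives the upper bound in (b).

For the lower bound in (a), choose the largest $k$ such that $2^k+k\le T$ and the complete tree of depth $k$ has harmonic size at most $W$. The complete tree of depth $k+1$ has harmonic size $O(2^k/(k+1))$. By maximality, either $W=O(2^k/(k+1))$ or $T=O(2^k)$. In both cases $W\log2W=O(2^k)$, and Lemma 8 applies.

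For the lower bound in (b), use Lemma 9 with $G=0$ and $m=\lfloor\log w\rfloor$. Then $Q\ge T^{1/3}$ for large $T$.

In (c) we have $W_K=O(K^\gamma)$ and $q_K=O(\log T)$. The upper bound follows from Thm. 7 with $K=\lfloor(T\log T)^{1/(\gamma+2)}\rfloor$. The lower bound follows from Lemma 9 with $G=\lfloor\delta(T/\log T)^{1/(\gamma+2)}\rfloor$ and $m=\lfloor\gamma\log G\rfloor$, where the constant $\delta>0$ is small enough that $Q\ge2^{10}$.

In (d), Thm. 7 gives $\limsup_T\mathcal R_T/T\le C(3+\log\varphi(K))/K$ for every fixed $K$. This proves sufficiency.

Conversely, if the lower limit is positive, there is an integer $p\ge2$ with $2^{\lfloor d/p\rfloor}\le\varphi(d)$ for all $d$. Let $V$ consist of the strings whose $i$th symbol from the end is $0$ unless $p$ divides $i$. It has $2^{\lfloor d/p\rfloor}$ nodes at depth $d$. Let $x_t$ be a fair bit when $p$ divides $t$, and $0$ otherwise.

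When $p$ divides $t$, the context $\mathbf s_t$ is the entire past. On other rounds it contains no $1$. Hence every $1$ after the first is predicted at a node used on no other round. Eq. (6) gives $\mathcal R_T\ge\frac12\lfloor T/p\rfloor-1$. ∎

## VII. Discussion

The decay parameter of [1] keeps the input vectors bounded, and it expresses a belief that distant symbols matter less. For individual sequences, low regret requires neither. The sequence itself limits the noise in long contexts. This is enough for the Perceptron to work without decay, and an optimal predictor pays for a node in inverse proportion to its depth. What prevents sublinear regret is exponential growth of the competing trees.

Several questions remain open. The predictor of Thm. 7 mixes over all tree shapes, and we do not know how to attain its bound in polynomial time without the logarithmic loss of Thm. 4. Our rates are tight up to constants for harmonic size and for bounded width. A factor $\sqrt{\log2w}$ remains for growing width, and logarithmic factors remain for polynomial growth. Finally, the agreement between our exponents and those of [9] suggests looking for an equally sharp description of the redundancy of tree sources with unknown infinite shape.

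## Appendix

*Proof of Lemma 3:* Specialist $i$ starts with weight $e^{-\kappa_i}$. On each round, follow an awake specialist with probability proportional to its weight times its rate. If none is awake, predict $+1$. Then multiply the weight of each awake specialist by $1+\eta_ir_{t,i}$, where $r_{t,i}=\ell_t-\mathbf 1\{i\text{ errs}\}\in[-1,1]$.

By the choice of probabilities, the total weight does not change. Hence no weight ever exceeds $1$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, summing over the rounds on which $i$ is awake gives

$$M_i-L_i=\sum_tr_{t,i}\le\eta_i\sum_tr_{t,i}^2+\kappa_i/\eta_i.$$

If the left side is negative, there is nothing to prove. Otherwise,

$$\sum_tr_{t,i}^2\le\sum_t|r_{t,i}|\le2\sum_t[r_{t,i}]_+\le2M_i.$$

∎

*Proof of Lemma 8:* Let the symbols be independent fair bits. Fix $\mathbf s$ of length $k$, and let $X$ count the rounds with $\mathbf s_t=\mathbf s$. Its mean is $\lambda=(T-k)2^{-k}\ge1$.

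Given $\mathbf s_t=\mathbf s$, the event $\mathbf s_{t+i}=\mathbf s$ has probability at most $2^{-i}$ for $i<k$, and exactly $2^{-k}$ for $i\ge k$. Thus $\mathbb EX^2\le3\lambda+\lambda^2\le4\lambda^2$.

The variable $Z_{\mathbf s}$ is the final value of a mean-zero martingale whose squared increments sum to $X$. Therefore $\mathbb EZ_{\mathbf s}^2=\lambda$, and Burkholder's inequality [18] gives $\mathbb EZ_{\mathbf s}^4\le C\,\mathbb EX^2$. By Hölder's inequality,

$$2\,\mathbb E[Z_{\mathbf s}]_+=\mathbb E|Z_{\mathbf s}|\ge\frac{(\mathbb EZ_{\mathbf s}^2)^{3/2}}{(\mathbb EZ_{\mathbf s}^4)^{1/2}}\ge c\sqrt\lambda.$$

Sum over the $2^k$ choices of $\mathbf s$ in Eq. (6), and use $T-k\ge T/2$. ∎
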